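# A NEARLY TIGHT DETERMINISTIC LOWER BOUND FOR SOLVING STRICT SADDLE SYSTEMS OF EQUATIONS AND INEQUALITIES WITH THREE DEGREES OF FREEDOM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Projected Hessian methods for systems of equations and inequalities work in a null space whose dimension $d$ is often small. We ask how many evaluations a small $d$ can save. We consider linear equations together with one inequality whose value, gradient, and Hessian are bounded. We impose a strict saddle condition: unless the inequality holds with a fixed margin, its projected gradient has norm greater than $\varepsilon$ or its projected Hessian has an eigenvalue at most $-1$. We prove that, already for $d=3$, every deterministic algorithm needs $\Omega(\varepsilon^{-2}/\log^5(1/\varepsilon))$ evaluations to solve such a system in the worst case, even if it is given derivatives of all orders. For every fixed $d$, $O(\varepsilon^{-2})$ evaluations suffice, and for $d=2$, $O(\varepsilon^{-1})$ suffice. Thus neither the exponent nor the dimension can be improved. On our examples, an algorithm can pass the usual first-order termination test sooner only by stopping at a point of negative curvature that violates the inequality.

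2020 Mathematics Subject Classification. Primary 90C60, 90C26, 65K05.

**1. Introduction.** When the functions in a model are expensive to compute, the cost of finding a feasible point is measured by the number of evaluations. In this paper, we study that number for the system

$$F(x)=0,\qquad G(x)\le 0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ and $G:\mathbb R^n\to\mathbb R^p$. We call $d=n-m$ the number of degrees of freedom.

Let $W(x)$ be the diagonal $0$–$1$ matrix that selects the nonnegative components of $G(x)$. Let the columns of $Z(x)$ be an orthonormal basis of the null space of $\nabla F(x)^T$. El-Alem, Abdel-Aziz, and El-Bakry [7] treat (1.1) by a trust-region method with a $d\times d$ projected Gauss-Newton Hessian and the merit function

$$\Phi(x;r)=G(x)^TW(x)G(x)+r\|F(x)\|^2. \tag{1.2}$$

Under boundedness and rank assumptions, they show that an iterate eventually passes the test

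$$\|Z(x)^T\nabla G(x)W(x)G(x)\|+\|F(x)\|\le\varepsilon. \tag{1.3}$$

They give no bound on the work, and they point out that the stationary points reached in this way need not solve (1.1).

A stronger theory would guarantee a solution whenever the false stationary points are saddle points, and it would take advantage of a small $d$. We determine, up to logarithmic factors, what such a theory can achieve for deterministic algorithms when $F$ is affine and $p=1$. Under the strict saddle assumptions of Section 3, the optimal exponent of $1/\varepsilon$ is

$$\min\{d-1,\,2\}.$$

The main result is the lower bound for $d=3$. It shows that, apart from a factor $\log^5(1/\varepsilon)$, a $3\times3$ projected Hessian already rules out any improvement on local descent.

Earlier work concerns the first-order test for a function with a Lipschitz gradient. Carmon, Duchi, Hinder, and Sidford [4] proved that the order $\varepsilon^{-2}$ is optimal when the dimension grows with $1/\varepsilon$. Vavasis [13] and Bubeck and Mikulincer [3] showed that low dimension helps on a cube. On the whole space, the deterministic complexity is $\Theta(\log(1/\varepsilon))$ for $d=1$ (Chewi, Bubeck, and Salim [5]) and $\Theta(\varepsilon^{-1})$ for $d=2$ (Hollender and Zampetakis [11]). The case $d=3$ is singled out as an open question in [11].

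The closest work is the recent preprint [14]. It shows that the deterministic exponent is two for every $d\ge4$ and that the randomized exponent for $d=3$ is $(\sqrt{13}-1)/2$. It leaves the deterministic exponent for $d=3$ undetermined. Sharp deterministic bounds for a different class, functions on a cube with a Lipschitz Hessian, are given in [15].

Our result settles the three-dimensional exponent for the task of solving a strict saddle system. It does not settle it for the test (1.3) alone, because our examples may have saddle points. It does show that a deterministic algorithm with a smaller exponent for (1.3) must sometimes stop at a point of negative curvature.

We write $s_+=\max\{s,0\}$, and $\|\cdot\|$ without a subscript is the Euclidean or spectral norm. The least eigenvalue and the trace of a symmetric matrix are denoted by $\lambda_{\min}$ and $\operatorname{tr}$. The letter $C$ stands for an absolute constant that may change from line to line.

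**2. Algorithmic framework.** We first specify the algorithms to which the lower bound applies. An *evaluation* at $x$ returns the values at $x$ of $F$, $G$, and all their existing derivatives. A *deterministic algorithm* chooses each evaluation point as an arbitrary function of the earlier answers and of the parameters of the problem class. Its output counts as an evaluation point. We do not restrict the length of its steps, its memory, or its arithmetic work. The method of [7] is such an algorithm.

When $F$ is affine of rank $m$, one evaluation provides a constant matrix $Z$ and a point $\bar x$ with $F(\bar x)=0$. If also $p=1$, then (1.1) becomes

$$g(y)\le0,\qquad\text{where } g(y)=G(\bar x+Zy),\quad y\in\mathbb R^d. \tag{2.1}$$

To show that the lower bound is nearly attained, we use a version of the trapping methods of [3, 11]. It adds small smooth penalties to $g$, as in the variational principle of Borwein and Preiss [2], so that the trapped point also satisfies a second-order condition. Let

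$$\psi(v)=\sqrt{1+\|v\|^2}-1.$$

Then $\psi\ge\psi(0)=0$, $\|\nabla\psi\|\le1$, $\|\nabla^2\psi\|\le1$, and $\psi(v)\ge\|v\|/2$ for $\|v\|\ge2$. The parameters $K\ge1$ and $\varepsilon\in(0,1]$ below are those of the assumptions in Section 3.

ALGORITHM 2.1

STEP 0 (initialization).
For $j\ge0$, let $R_j=2^{-j}\cdot20K/\varepsilon$ and $e_j=2^{-j/2}\varepsilon/4$.
Set $y_0=0$, $B_0=[-R_0,R_0]^d$, $\varphi_0=g+e_0\psi$, and $j=0$.

STEP 1 (final search).
If $R_j<4$, evaluate $g$ on a $1/(2K)$-net of $B_j$, return the best point, and stop.

STEP 2 (sample the facets).
Divide $B_j$ into cubes of side $R_{j+1}$. Evaluate $\varphi_j$ on a uniform grid on each facet of each cube, vertices included, with spacing at most
$$\left(\frac{e_{j+1}R_{j+1}}{d(K+1)}\right)^{1/2}.$$
Let $y_{j+1}$ minimize $\varphi_j$ among these points and $y_j$.

STEP 3 (shrink the box).
Choose a cube from Step 2 that contains $y_{j+1}$. Let $B_{j+1}$ be the intersection of $B_j$ with the concentric cube of side $3R_{j+1}$.
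Set $\varphi_{j+1}=\varphi_j+e_{j+1}\psi(\,\cdot-y_{j+1})$.

STEP 4. Increase $j$ by one and return to Step 1.

**3. Complexity analysis.** Let $K\ge1$ and $0<\varepsilon\le1$. We consider the systems (1.1) with the following properties.

(A1) The map $F$ is affine of rank $m$, $p=1$, and $G$ is of class $C^2$.

(A2) The quantities $|G|$, $\|\nabla G\|$, and $\|\nabla^2G\|$ are at most $K$ on $\mathbb R^n$.

(A3) If $g(y)>-1/2$ and $\|\nabla g(y)\|\le\varepsilon$, then $\lambda_{\min}(\nabla^2g(y))\le-1$.

Assumptions (A1) and (A2) imply the hypotheses of [7] on every set $\{\|F\|\le\text{const}\}$. Assumption (A3) is a form of the strict saddle property of Ge, Huang, Jin, and Yuan [10]. In particular, it makes every local minimizer of $g$ a strict solution of (2.1).

**3.1. Important lemmas.** The first two lemmas give the upper bounds.

LEMMA 3.1. *Under (A1), (A2), and (A3), every box $B_j$ generated by Algorithm 2.1 contains a point at which $g\le-1/2$.*

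PROOF. We show by induction that

$$\varphi_j(y)>\varphi_j(y_j)\qquad\text{for all } y\in\partial B_j. \tag{3.1}$$

On $\partial B_0$, we have $\varphi_0\ge-K+e_0R_0/2>K\ge\varphi_0(y_0)$.

Assume (3.1). Since $\sum_i e_i<\varepsilon$, we have $\|\nabla^2\varphi_j\|\le K+1$. A minimizer of $\varphi_j$ on a facet lies in the relative interior of some face, and the gradient along that face vanishes there. Comparison with the nearest grid point of that face gives

$$\varphi_j\ge\varphi_j(y_{j+1})-e_{j+1}R_{j+1}/8$$

on all the facets in Step 2.

Let $y\in\partial B_{j+1}$. If $y\in\partial B_j$, then

$$\varphi_{j+1}(y)\ge\varphi_j(y)>\varphi_j(y_j)\ge\varphi_j(y_{j+1})=\varphi_{j+1}(y_{j+1}).$$

Otherwise, $y$ lies on a sampled facet and $\|y-y_{j+1}\|\ge R_{j+1}\ge2$. The new penalty at $y$ is then at least $e_{j+1}R_{j+1}/2$, which exceeds the sampling error. This proves (3.1) for $j+1$.

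By (3.1), $\varphi_j$ has a minimizer in the interior of $B_j$. At that point, $\|\nabla g\|<\varepsilon$ and $\lambda_{\min}(\nabla^2g)>-\varepsilon\ge-1$. The result follows from (A3). □

LEMMA 3.2. *Under (A1), (A2), and (A3), from any $y$ with $g(y)>0$ one can find $y'$ with $g(y')\le g(y)-\varepsilon^2/(32K^2)$, using a number of evaluations that depends only on $d$ and $K$.*

PROOF. If $\|\nabla g(y)\|>\varepsilon$, take $y'=y-\nabla g(y)/K$. Otherwise, consider the ball of radius $\rho=\varepsilon/(2K)$ about $y$. On this ball, $g>-1/2$ and $\|\nabla g\|\le3K\rho$.

At an interior minimizer of $g+\|\cdot-y\|^2/4$, we would have $\|\nabla g\|\le\rho/2$ and $\lambda_{\min}(\nabla^2g)\ge-1/2$, contrary to (A3). Hence $g\le g(y)-\rho^2/4$ at some boundary point. A $\rho/(24K)$-net of the ball therefore contains a point with $g\le g(y)-\rho^2/8$. □

We turn to the lower bound. The hard function has a valley that follows a path, and the path is chosen while the algorithm runs. Each evaluation creates an obstacle for the path. We arrange that an evaluation at distance $D$ ahead creates an obstacle of radius only about $\sqrt D$. In three dimensions, about $D$ such obstacles are needed to bar the way.

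For the rest of this subsection, $d\in\{2,3\}$, $k$ is a sufficiently large integer, and

$$T=2^k,\qquad \ell=\lceil K_1k^5T^{(3-d)/2}\rceil, \tag{3.2}$$

where the absolute constant $K_1\ge1$ is fixed in Lemma 3.3. A *path* is a function

$$\gamma(t)=\frac1{2k}\sum_{i=0}^{k-1}\sum_{\nu\ge0}\bigl(1-|2^{-i}t-\nu|\bigr)_+\,\xi_{i,\nu},\qquad t\ge0, \tag{3.3}$$

with $\xi_{i,\nu}\in\{0,\dots,2^i-1\}^{d-1}$. We call $i$ the level of the variable $\xi_{i,\nu}$. Each inner sum is $\sqrt2$-Lipschitz, so every path is $1$-Lipschitz.

An *obstacle* is a triple $q=(\tau_q,z_q,\zeta_q)$, where $\tau_q\ge0$ and $z_q$ are integers, $\zeta_q\in\mathbb R^{d-1}$, and

$$\ell/8\le D_q:=z_q-\tau_q\le2T.$$

A path *hits* $q$ if

$$\|\gamma(z_q)-\zeta_q\|\le25\sqrt{kD_q}. \tag{3.4}$$

Consider the following game. An opponent announces finitely many obstacles, the obstacle $q$ at time $\tau_q$, and these times are at least $\ell$ apart. We must fix $\xi_{i,\nu}$ at time $(\nu-3)2^i$, knowing only the obstacles announced strictly earlier.

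This is a finite relative of Conway's angel problem [6]. Paths that are random on all scales come from Benjamini, Pemantle, and Peres [1], and were used for lower bounds in [3]. We choose the variables by the method of conditional expectations of Erdős and Selfridge [8].

LEMMA 3.3. *If $K_1$ is large enough, then there is a rule for fixing the variables, with $\xi_{i,\nu}=0$ for $\nu\le3$, such that the resulting path hits no obstacle.*

PROOF. Define the level $i(q)\in\{0,\dots,k-1\}$ of an obstacle by

$$4\cdot2^{i(q)}\le D_q<8\cdot2^{i(q)},$$

and let $A_i$ be the set of obstacles of level at least $i$. In every probability below, the obstacles are regarded as fixed. The variables on which we condition have their chosen values, and all other variables are independent and uniform.

We choose $\xi_{i,\nu}$ to minimize

$$\sum_{\substack{q\in A_i\\ |z_q-\nu2^i|<2^i}}e^{z_q/(k2^i)}\,
\Pr\bigl(\gamma\text{ hits }q\ \big|\ \text{levels}>i,\ \xi_{i,0},\dots,\xi_{i,\nu}\bigr). \tag{3.5}$$

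This rule uses only available information. Indeed, each obstacle in the sum has

$$\tau_q\le z_q-4\cdot2^i<(\nu-3)2^i.$$

Also, if $i'>i$ and $\xi_{i',\nu'}$ affects $\gamma(z_q)$, then $(\nu'-1)2^{i'}<z_q$. That variable was therefore fixed before time $z_q-2\cdot2^{i'}\le z_q-4\cdot2^i$. For $\nu\le3$ the sum is empty, and we take $\xi_{i,\nu}=0$.

Let $\pi_i(q)$ be the probability of hitting $q$, given all variables of level at least $i$. For a set $A$ of obstacles, put

$$[\pi;A]_i=\sup_{z\ge0}\ \sum_{q\in A,\ z_q\le z}\pi(q)\,e^{-(z-z_q)/(k2^i)}.$$

This quantity is nondecreasing in $i$. We claim that

$$[\pi_i;A_i]_i\le e^{2/k}\,[\pi_{i+1};A_i]_i. \tag{3.6}$$

Given $z\ge0$, let $\nu=\lceil z/2^i\rceil$. Sum the conditional hitting probabilities, with weights $e^{z_q/(k2^i)}$, over the $q\in A_i$ with $z_q<(\nu+1)2^i$. As $\xi_{i,0},\dots,\xi_{i,\nu}$ are fixed in turn, this sum does not increase. At each step, only the terms of the corresponding sum (3.5) change, and a minimum is at most an average.

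Initially the probabilities are $\pi_{i+1}(q)$. At the end, those with $z_q\le z$ equal $\pi_i(q)$. Since $(\nu+1)2^i<z+2\cdot2^i$, inequality (3.6) follows.

Next, let $q$ have level exactly $i$, and put $\rho=25\sqrt{kD_q}$. Some variable of level $i$ has coefficient at least $1/(4k)$ in $\gamma(z_q)$. Given all other variables, (3.4) confines it to a ball of radius $4k\rho$. Thus

$$\pi_{i+1}(q)\le\bigl(9k\rho/2^i\bigr)^{d-1}\le Ck^3\,2^{-i(d-1)/2}.$$

The existence of $q$ implies $2^i>\ell/64$. Since announcements are $\ell$ apart, an interval of length $2^i$ contains $z_q$ for at most $5\cdot2^i/\ell+1\le69\cdot2^i/\ell$ obstacles of level $i$. Using $\sum_{j\ge0}e^{-j/k}\le2k$, we obtain

$$[\pi_{i+1};A_i\setminus A_{i+1}]_i\le Ck^4T^{(3-d)/2}/\ell. \tag{3.7}$$

From (3.6) and (3.7),

$$[\pi_i;A_i]_i\le e^{2/k}\Bigl([\pi_{i+1};A_{i+1}]_{i+1}+Ck^4T^{(3-d)/2}/\ell\Bigr).$$

Since $A_k$ is empty, this gives $[\pi_0;A_0]_0\le e^2C/K_1<1$ for large $K_1$. Each $\pi_0(q)$ is either zero or one, so all of them are zero. □

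From now on, the variables are fixed by this rule. For an integer $\tau\in[0,T]$, let $S_\tau$ be the set of paths that agree with all variables fixed at times at most $\tau$ and that hit no obstacle announced before time $\tau$.

These sets decrease with $\tau$. They are nonempty, by Lemma 3.3 applied with no further announcements. All paths in $S_\tau$ coincide on $[0,\tau]$ and satisfy $\gamma(0)=0$.

Write $\Gamma(t)=(\gamma(t),t)\in\mathbb R^d$, and let

$$a(s)=2-\frac{\ln(1+s)}k.$$

Then $1\le a\le2$ on $[0,T]$. For integers $\tau,t\in[0,T]$ and $\gamma\in S_\tau$, define the paraboloid

$$P_{\gamma,\tau,t}(y)=-12t+24s+a(s)\|y-\Gamma(t)\|^2,\qquad s=(t-\tau)_+. \tag{3.8}$$

Its minimum value falls as $t$ increases to $\tau$, and rises afterwards. As $\tau$ grows, a paraboloid that lies ahead becomes deeper but also steeper. The latter effect will keep its influence local.

We also use the background paraboloids

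$$P_v(y)=12\|v\|_1+2\|y-v\|^2,\qquad v\in\mathbb Z^d,\quad\|v\|_\infty\le4T.$$

Let $M_\tau$ be the pointwise minimum of all $P_v$, all $P_{\gamma,\tau',t}$ with $\tau'\le\tau$ and $\gamma\in S_{\tau'}$, and all their translates by $8T\mathbb Z^d$. Up to translation, this is a finite family. The function $M_\tau$ is determined at time $\tau$ and is nonincreasing in $\tau$. Moreover, $M_\tau-2\|\cdot\|^2$ is concave, and

$$-12\tau\le M_\tau\le145T. \tag{3.9}$$

We smooth $M_\tau$ by a sup-convolution, following Lasry and Lions [12], and then by an ordinary convolution:

$$H_\tau(y)=\max_{c\in\mathbb R^d}\bigl\{M_\tau(c)-10\|y-c\|^2\bigr\},\qquad h_\tau=H_\tau*\omega. \tag{3.10}$$

Here $\omega$ is a fixed $C^\infty$ probability density supported in the ball of radius $1/40$ about the origin. Both $H_\tau$ and $h_\tau$ are periodic and satisfy the bounds (3.9).

LEMMA 3.4. *The maximum in (3.10) is attained at a unique point $c_\tau(y)$. The map $c_\tau$ is $5/4$-Lipschitz, and*

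$$\nabla H_\tau(y)=20\,(c_\tau(y)-y).$$

*The eigenvalues of $\nabla^2H_\tau$ lie in $[-20,5]$ almost everywhere, and those of $\nabla^2h_\tau$ lie in $[-20,5]$ everywhere.*

PROOF. The function $\Psi(c)=10\|c\|^2-M_\tau(c)$ is strongly convex with modulus $16$. Its conjugate $\Psi^*$ is therefore convex with a $1/16$-Lipschitz gradient. All assertions follow from

$$H_\tau(y)=\Psi^*(20y)-10\|y\|^2,\qquad c_\tau(y)=\nabla\Psi^*(20y).\qquad\square$$

The next lemma shows that the final function has the strict saddle property, however the game is played.

LEMMA 3.5. *If $h_T(y)>-12T+3$ and $\|\nabla h_T(y)\|<1$, then $\operatorname{tr}\nabla^2h_T(y)\le-10$.*

PROOF. Each paraboloid defining $M_T$, other than the translates of $P_{\gamma,T,T}$, has a successor whose minimum value is smaller by $12$ and whose center is within distance $\sqrt2$:

- For $P_{\gamma,\tau,t}$ with $t\ne\tau$, move $t$ one step towards $\tau$.
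- For $t=\tau<T$, take $P_{\gamma',\tau+1,\tau+1}$ with any $\gamma'\in S_{\tau+1}$.
- For $P_v$ with $v\ne0$, move $v$ one lattice step towards zero. For $v=0$, note that $P_0=P_{\gamma,0,0}$.

Since $2(1+\sqrt2)^2<12$, a paraboloid is strictly larger than its successor on the unit ball about its own center. On the unit ball about the center of $P_{\gamma,T,T}$, we have $M_T\le-12T+2$.

Suppose that a paraboloid $P$ attains the minimum $M_T(c)$ and that $M_T(c)>-12T+2$. Then $c$ is at distance greater than one from the center of $P$, so $\|\nabla P(c)\|>2$.

Consider the open set

$$U=\{y:\ H_T(y)>-12T+2,\ \|\nabla H_T(y)\|<2\}.$$

Let $y\in U$ and $c=c_T(y)$, so that $M_T(c)\ge H_T(y)>-12T+2$. If $M_T$ were differentiable at $c$, then a paraboloid $P$ attaining the minimum would satisfy

$$\nabla P(c)=\nabla M_T(c)=20(c-y)=\nabla H_T(y),$$

which is impossible. Since $M_T$ is locally Lipschitz, $c_T(U)$ has measure zero.

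The area formula [9, Section 3.3] says that, for the Lipschitz map $c_T$,

$$\int_U|\det Dc_T(y)|\,dy=\int_{\mathbb R^d}\#\bigl(U\cap c_T^{-1}(c)\bigr)\,dc.$$

The right side is zero, so $Dc_T$ is singular almost everywhere in $U$. At these points, $\nabla^2H_T=20(Dc_T-I)$ has the eigenvalue $-20$. By Lemma 3.4,

$$\operatorname{tr}\nabla^2H_T\le-20+5(d-1)\le-10\qquad\text{almost everywhere in }U. \tag{3.11}$$

Now let $y$ satisfy the hypotheses. On the ball of radius $1/40$ about $y$, Lemma 3.4 gives $\|\nabla H_T-\nabla h_T(y)\|\le1$. Hence $\|\nabla H_T\|<2$ and $|H_T-h_T(y)|\le1/10$ there. This ball lies in $U$, and averaging (3.11) completes the proof. □

The last lemma shows that one obstacle is enough to make one answer permanent.

LEMMA 3.6. *Let $\tau<T$ and $\|y\|_\infty\le4T$, and suppose that the last coordinate of $y$ differs from $\tau$ by at least $\ell$. By announcing at most one obstacle at time $\tau$, the opponent can ensure that $h_T=h_\tau$ in a neighborhood of $y$, whatever is announced later.*

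PROOF. Let $c=c_\tau(y)$, and let $\Gamma(\tau)$ be the position common to all paths in $S_\tau$. We have

$$-12\tau\le M_\tau(y)\le M_\tau(c)-10\|y-c\|^2$$

and

$$M_\tau(c)\le\min\bigl\{145T,\ -12\tau+2\|c-\Gamma(\tau)\|^2\bigr\}.$$

Thus $\|y-c\|\le4\sqrt T$ and $\|y-c\|\le\|c-\Gamma(\tau)\|/2$. Since $\|y-\Gamma(\tau)\|\ge\ell$, it follows that

$$\|c-\Gamma(\tau)\|\ge2\ell/3. \tag{3.12}$$

Let $\zeta$ consist of the first $d-1$ coordinates of $c$, and let $z$ be an integer nearest to its last coordinate. The opponent announces $(\tau,z,\zeta)$ if $\ell/8\le z-\tau\le2T$, and announces nothing otherwise. We claim that

$$\|c-\Gamma(t)\|>8\sqrt{k(t-\tau)}\qquad\text{for all }\gamma\in S_{\tau+1}\text{ and integers }\tau<t\le T. \tag{3.13}$$

Suppose that this fails, and put $s=t-\tau$. From (3.12),

$$2\ell/3\le\sqrt2\,s+8\sqrt{ks}\le2s+32k.$$

For large $k$, this gives $s\ge\ell/4\ge324k$. Hence $|z-t|\le9\sqrt{ks}\le s/2$, and $D=z-\tau$ lies in $[s/2,3s/2]\subset[\ell/8,2T]$. So the obstacle was announced. But

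$$\|\gamma(z)-\zeta\|\le|z-t|+\|\gamma(t)-\zeta\|\le17\sqrt{ks}\le25\sqrt{kD},$$

which contradicts $\gamma\in S_{\tau+1}$. This proves (3.13).

Inequality (3.13) also holds for every nonzero translate of $\Gamma(t)$ by $8T\mathbb Z^d$. Indeed, such a point is at distance at least $3T-4\sqrt T>8\sqrt{kT}$ from $c$.

Now let $\|c'-c\|\le1$, $\tau'>\tau$, and $\gamma\in S_{\tau'}$. For $t\le\tau$, the paraboloids $P_{\gamma,\tau',t}$ and $P_{\gamma,\tau,t}$ coincide. For $t>\tau$, put $s=t-\tau$ and $\rho=\|c'-\Gamma(t)\|$. By (3.13), $\rho^2\ge49ks\ge24k(1+s)$. Therefore

$$\frac{d}{d\sigma}\bigl(24\sigma+a(\sigma)\rho^2\bigr)=24-\frac{\rho^2}{k(1+\sigma)}\le0\qquad\text{for }0\le\sigma\le s.$$

Since $(t-\tau')_+\le(t-\tau)_+$ and $\gamma\in S_\tau$, we obtain in both cases

$$P_{\gamma,\tau',t}(c')\ge P_{\gamma,\tau,t}(c')\ge M_\tau(c').$$

The same argument applies to translates. Hence $M_T=M_\tau$ on the unit ball about $c$.

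If $\|y'-y\|\le1/2$, then $c_\tau(y')$ lies in that ball by Lemma 3.4, so $H_T(y')\ge H_\tau(y')$. The reverse inequality follows from $M_T\le M_\tau$. Consequently, $h_T=h_\tau$ on the ball of radius $1/4$ about $y$. □

**3.2. Complexity theorems.** We first record the upper bounds.

THEOREM 3.7. *Under (A1), (A2), and (A3), the system (1.1) has a solution. A deterministic algorithm finds one with $O(\log(2/\varepsilon))$ evaluations if $d=1$, with $O(\varepsilon^{-1})$ evaluations if $d=2$, and with $O(\varepsilon^{-2})$ evaluations if $d\ge3$. The constants depend only on $d$ and $K$.*

PROOF. By Lemma 3.1 and the bound $\|\nabla g\|\le K$, Step 1 of Algorithm 2.1 returns a solution. The last box has sides shorter than $12$, so this step has bounded cost.

There are $O(\log(2/\varepsilon))$ iterations. Iteration $j$ involves at most $6^d$ cubes and uses $O\bigl((1+2^{-j/4}/\varepsilon)^{d-1}\bigr)$ evaluations. Summation proves the theorem for $d\le3$. For any $d$, at most $32K^3\varepsilon^{-2}+1$ applications of Lemma 3.2 produce a solution. □

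The following theorem is our main result.

THEOREM 3.8. *There are absolute constants $K_2,\varepsilon_0>0$ with the following property. Let $m\ge0$, $d=n-m\ge2$, and $0<\varepsilon\le\varepsilon_0$. For every deterministic algorithm, there is a system (1.1) of class $C^\infty$ that satisfies (A1), (A2), and (A3) with $K=52$, and such that $G\ge1$ at each of the first*

$$\left\lfloor\frac{K_2\,\varepsilon^{-\min\{d-1,\,2\}}}{\log^5(1/\varepsilon)}\right\rfloor \tag{3.14}$$

*evaluation points.*

PROOF. Let $F(x)$ consist of the last $m$ coordinates of $x$, and let $G$ depend only on the first $\min\{d,3\}$ coordinates. It then suffices to construct $g$ for $d\in\{2,3\}$.

Let $T=2^k$ be the largest power of two with $9T\varepsilon^2<1$. The integer $k$ is large if $\varepsilon_0$ is small. Define

$$g_\tau(y)=3+\frac{h_\tau(\sqrt T\,y)}{3T},\qquad g=g_T,\qquad Q=\left\lfloor\frac T{6\ell}\right\rfloor.$$

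We run the algorithm and the game together. Let $y_j$ be the $j$th evaluation point, where $j\le Q$. Reduce $\sqrt T\,y_j$ modulo $8T\mathbb Z^d$ to a point of $[-4T,4T]^d$. At least one of the numbers $(3j-2)\ell$ and $3j\ell$ differs from the last coordinate of this point by $\ell$ or more. Call it $\tau_j$.

Advance the game to time $\tau_j$, answer with the value and derivatives of $g_{\tau_j}$ at $y_j$, and make the announcement given by Lemma 3.6. The times $\tau_j$ are at least $\ell$ apart and are at most $T/2$. After the last of these answers, continue the game to time $T$ without announcements.

By Lemma 3.6 and periodicity, $g=g_{\tau_j}$ near $y_j$ for every $j$. All answers are therefore correct for $g$. Since the algorithm is deterministic, it generates the same points when it is applied to $g$. By (3.9),

$$g(y_j)\ge3-\frac{12\tau_j}{3T}\ge1.$$

It remains to check the assumptions. From (3.9), $-1\le g\le52$. By Lemma 3.4, the eigenvalues of $\nabla^2g$ lie in $[-20/3,5/3]$. The step $-\frac35\nabla g$ thus decreases $g$ by at least $\frac3{10}\|\nabla g\|^2$, which forces $\|\nabla g\|\le14$. This proves (A2).

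Suppose that $g(y)>-1/2$ and $\|\nabla g(y)\|\le\varepsilon$. At the point $\sqrt T\,y$, we then have

$$h_T>-\tfrac{21}2T>-12T+3,\qquad\|\nabla h_T\|\le3\sqrt T\,\varepsilon<1.$$

Lemma 3.5 gives $\operatorname{tr}\nabla^2g(y)\le-10/3$, and so

$$\lambda_{\min}(\nabla^2g(y))\le-10/9. \tag{3.15}$$

This proves (A3).

Finally, $T\ge1/(18\varepsilon^2)$, and (3.2) shows that $Q$ is at least a constant multiple of $T^{(d-1)/2}/k^5$. This gives (3.14). □

The construction has the following consequence for the termination test of [7].

COROLLARY 3.9. *For the system constructed in Theorem 3.8, let $x$ be one of the evaluation points counted in (3.14). Then either $x$ fails the test (1.3), or $G(x)\ge1$ and*

$$\lambda_{\min}\bigl(Z^T\nabla^2\Phi(x;r)Z\bigr)\le-2\qquad\text{for every }r>0.$$

PROOF. Let $y$ consist of the first $d$ coordinates of $x$. Since $G(x)=g(y)\ge1$, the test (1.3) implies $\|\nabla g(y)\|\le\varepsilon$. Because $Z^T\nabla F=0$,

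$$Z^T\nabla^2\Phi(x;r)Z=2\nabla g(y)\nabla g(y)^T+2g(y)\nabla^2g(y).$$

By (3.15), the least eigenvalue is at most $2\varepsilon^2-20/9$. This is at most $-2$, since $9T\varepsilon^2<1$. □

**4. Concluding remarks.** For strict saddle systems with linear equations and one inequality, the optimal deterministic exponent of $1/\varepsilon$ is $0$, $1$, and $2$ for one, two, and at least three degrees of freedom, respectively. Any extension of the theory in [7] that guarantees a solution of all these systems must allow $\Omega(\varepsilon^{-2}/\log^5(1/\varepsilon))$ evaluations once $n-m\ge3$. Exact Hessians, higher derivatives, and other deterministic globalization strategies do not change this.

The new case is $d=3$. For $d=2$ and $d\ge4$, lower bounds with the same exponents were already known for the first-order test [11, 14].

We have not determined whether the logarithmic factor is necessary, and we make no claim about randomized algorithms. The deterministic exponent for the test (1.3) alone also remains open when $d=3$. By Corollary 3.9, an algorithm that brings it below two must, on some solvable systems, stop where the inequality is violated and the projected Hessian of the merit function has a negative eigenvalue.
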